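# Globally Optimal Practical Dimension Reduction for Log-Concave Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical dimension reduction looks for the $k$ linear combinations of $p$ predictors through which a regression function is best approximated. Neural network methods train through a linear bottleneck, and their theory presumes that a global minimum is found. We show that this minimum can be computed to any fixed accuracy from evaluations of one unconstrained fit, whenever the predictors have a known log-concave distribution. The running time is polynomial in $p$, with an exponent that does not depend on $k$, the Lipschitz constant of the link, or the accuracy. To our knowledge, earlier results of this kind require Gaussian predictors. The main step is a polynomial-time algorithm that finds a subspace, of dimension independent of $p$, from which every $k$-dimensional linear view of the data can be approximately reproduced. The result extends to designs satisfying a Poincaré inequality, and it yields estimates of the approximation error, the practical structural dimension and the practical central space.

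## 1 Introduction

Sufficient dimension reduction (SDR) replaces a high-dimensional predictor by a few linear combinations that carry its information about a response. An exact reduction rarely exists. Yang and Yang [1] therefore introduced practical dimension reduction, in which the regression function only has to be within $\delta_N$ of a function of $d$ linear combinations. They select $d$ by training networks whose first layer is a linear bottleneck. Their risk bounds concern global minimizers of these nonconvex problems, and they close by asking how $\delta_N$ can be estimated. Both points lead to one question: can we compute the best $k$-dimensional reduction of a function that is not exactly low dimensional?

Inverse regression [2] relies on a linearity condition on the predictors. Minimum average variance estimation [3] and bottleneck networks avoid this condition but solve nonconvex problems, and the consistency theorem of [4] is again about a global minimizer. Gradient-based methods minimize an upper bound on the error [5] or give a nearly stationary subspace [6]. Polynomial regression [7] has global guarantees, but the exponent of $p$ in its running time grows with the accuracy. For algorithms that see only random examples, this growth is unavoidable in the statistical query model and under lattice assumptions, even for Gaussian predictors [8, 9]. See [10] for recent work on robust learning under log-concave laws.

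More is possible when the function can be evaluated at chosen points, as a trained network can. The closest earlier results are of this type. De, Mossel and Neeman [11] estimate the best correlation with a smooth function of $k$ linear combinations. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [12] compete with the best such function in fixed polynomial time. Both assume Gaussian predictors and use the principal directions of a smoothed gradient. For dependent predictors this approach can fail completely, because the best direction can be orthogonal to every gradient of the function (Section 3.1).

In this paper, we solve the problem to any fixed additive accuracy for every log-concave design. The output has the prescribed dimension $k$, and nothing is assumed about the target function beyond boundedness. The key is an inequality showing that a single $p\times p$ matrix controls the covariance of a given statistic with all powers, up to any fixed degree, of every linear combination of the predictors. The matrix is an average of conditional covariances given a very noisy copy of the predictors.

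Several tools come from earlier work. The noisy copy is Eldan's stochastic localization [13], and the variance bound in Lemma 5.1 appears in [14, 15]. Choosing one good level from a chain of refinements is the device of the strong regularity lemma [16]. Moment matching for log-concave laws was used in [17]. In the Gaussian case, the removal of directions by independence is used in [11, 12].

## 2 Method

### 2.1 Preliminary

Let $X\in\mathbb R^p$ have law $\mu$, and let $Y\in[-1,1]$ be a response. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ norm, and $\Pi_V$ for the orthogonal projection onto $V$. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $0<\epsilon\le1/2$, $0<\alpha<1$ and $L\ge1$.

Let $\mathcal W_k$ be the set of $k\times p$ matrices with $\|W\|_{op}\le1$, and let $\mathcal G_{k,L}$ be the set of $L$-Lipschitz functions from $\mathbb R^k$ to $[-1,1]$. For $|f|\le1$, the error of the best $k$-dimensional reduction is

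$$
\delta_k(f)=\inf_{W\in\mathcal W_k,\ g\in\mathcal G_{k,L}}\|f(X)-g(WX)\|. \tag{1}
$$

This covers the links of [1]. A Barron function with constant $C_g$ is $2\pi C_g$-Lipschitz, and truncating it to $[-1,1]$ does not increase the error.

**Assumption 1.** For some $\kappa\ge1$ and $P\ge2$,

$$
E\exp(|v^TX|/\kappa)\le2,\qquad \operatorname{Var}\phi(X)\le P\,E|\nabla\phi(X)|^2
$$

for all unit vectors $v$ and all smooth $\phi$.

A centered law satisfying the second inequality, the Poincaré inequality, satisfies the first with $\kappa\le C\sqrt P$. An isotropic log-concave law, that is, one with mean zero and identity covariance, satisfies Assumption 1 with $\kappa\le C$ [19] and $P\le C\log(p+1)$ [18]. Its projections are again isotropic and log-concave.

**Assumption 2.** We can draw from $\mu$, and from the law proportional to

$$
\exp\big(\theta^Tx-t|\Pi_Vx|^2/2\big)\,\mu(dx)
$$

for any subspace $V$, $\theta\in V$ and $t>0$. We can also draw $Y$ given $X=x$ at any chosen $x$.

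The second part holds when $Y=\hat f(X)$ for a fitted model $\hat f$. For an isotropic log-concave density that can be evaluated, the laws in the first part are log-concave and can be sampled in polynomial time [19]. A small total variation error in the sampler only adds to the failure probability. The *cost* of an algorithm is its number of draws and arithmetic operations, with spectral decompositions counted at polynomial cost.

For random vectors $U,U'$, let $d_{BL}(U,U')$ be the supremum of $|E\phi(U)-E\phi(U')|$ over 1-Lipschitz $\phi$ with $|\phi|\le1$.

**Definition.** A subspace $V$ is *$(k,\epsilon)$-sufficient* if, for every $W\in\mathcal W_k$, there are $W'\in\mathcal W_k$ with rows in $V$ and a random vector $b$ independent of $(X,Y)$ such that

$$
d_{BL}\big((Y,WX),\,(Y,W'X+b)\big)\le\epsilon .
$$

Thus every $k$-dimensional view of the data is nearly a noisy version of a view inside $V$. Such a subspace of bounded dimension exists by compactness of the set of laws of $(Y,WX)$. The difficulty is to find one.

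### 2.2 Approximation Bound

Let $\xi\sim N(0,I_p)$ be independent of $(X,Y)$, and put $\Theta_t=tX+\sqrt t\,\xi$. The law of $X$ given $\Theta_t=\theta$ is the one in Assumption 2 with $V=\mathbb R^p$. For a square integrable function $F$ of $(X,Y)$ and $0<\tau\le1/2$, define

$$
c_t=\operatorname{Cov}(F,X\mid\Theta_t),\qquad M_F=\frac1\tau\int_\tau^{2\tau}E[c_tc_t^T]\,dt. \tag{2}
$$

**Proposition 1.** *Suppose Assumption 1 holds with $\kappa=1$. Then $\operatorname{tr}M_F\le\|F\|^2/\tau$. Moreover, for $j\ge2$, $1\le n\le j$ and every unit vector $v$,*

$$
\big|\operatorname{Cov}\big(F,(v^TX)^n\big)\big|\le j^{Cj}\Big(\sqrt{P\tau}\,\|F\|+\tau^{-j/2}\sqrt{v^TM_Fv}\Big). \tag{3}
$$

*Remark.* As $v$ varies, the left side of (3) describes a tensor with $p^n$ entries, whereas the right side involves one matrix. By the trace bound, that matrix has few large eigenvalues.

The next result turns closeness of moments into closeness in distribution.

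**Proposition 2.** *Let $U,U'\in\mathbb R^q$ satisfy $Ee^{|u^TU|}\le11$ and $Ee^{|u^TU'|}\le11$ for all unit $u$. Let $j\ge\exp((q/\epsilon)^C)$. If*

$$
|E(u^TU)^n-E(u^TU')^n|\le4^{-j}
$$

*for all unit $u$ and all $n\le j$, then $d_{BL}(U,U')\le\epsilon$.*

### 2.3 Algorithms

Given a subspace $V$, let $\Phi=(1,Y,\Pi_VX)^{\otimes j}$, and let $M(V)$ be the sum of $M_F$ over the entries $F$ of $\Phi$. This matrix can be estimated by simulation. Draw $t$ uniformly from $[\tau,2\tau]$, draw $\Theta_t$, and then draw four pairs $(X_l,Y_l)$ independently given $\Theta_t$. The symmetric part of

$$
\tfrac14\langle\Phi_1-\Phi_2,\ \Phi_3-\Phi_4\rangle\,(X_1-X_2)(X_3-X_4)^T \tag{4}
$$

is unbiased for $M(V)$. The tensors are never formed, since

$$
\langle\Phi_l,\Phi_{l'}\rangle=(1+Y_lY_{l'}+X_l^T\Pi_VX_{l'})^j.
$$

Below, $C_1$ and $C_2$ are sufficiently large absolute constants.

> **Algorithm 1.** Search for a sufficient subspace
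>
> **Input:** $k,\epsilon,\alpha,\kappa,P$
>
> 1. Replace $X$ by $X/\kappa$ and $\epsilon$ by $\epsilon/\kappa$.
> 2. Set $j=\lceil\exp((k/\epsilon)^{C_1})\rceil$, $T=\lceil8k/\epsilon^2\rceil$, $\tau=j^{-C_2j}/P$, $\lambda=\tau^{j+1}$ and $V_0=\{0\}$.
> 3. For $i=0,\dots,T-1$:
>    - Average copies of the symmetric part of (4) to obtain $\hat M_i$ with $\|\hat M_i-M(V_i)\|_{op}\le\lambda$, except with probability $\alpha/T$.
>    - Let $V_{i+1}$ be spanned by $V_i$ and the eigenvectors of $\hat M_i$ with eigenvalue above $2\lambda$.
>
> **Output:** $V_T$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $K=\exp((k\kappa/\epsilon)^C)$. With probability at least $1-\alpha$, Algorithm 1 returns a $(k,\epsilon)$-sufficient subspace of dimension at most $P^K$, at cost at most $Cp^CP^K/\alpha$.*

For log-concave designs, we apply Algorithm 1 repeatedly to the projected predictors. This removes all dependence on $p$ from the dimension.

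**Theorem 2.** *Let $X$ be isotropic and log-concave, and suppose Assumption 2 holds. There is an algorithm of cost at most $Cp^C/\alpha$ that, with probability at least $1-\alpha$, returns a $(k,\epsilon)$-sufficient subspace of dimension at most*

$$
\exp\exp\big((k/\epsilon)^C\big).
$$

### 2.4 Error Bound for the Bottleneck Model

A finite search inside this subspace gives the main result.

**Theorem 3.** *Let $X$ be isotropic and log-concave, and suppose Assumption 2 holds. There is an algorithm that, with probability at least $1-\alpha$, returns $\hat W\in\mathcal W_k$ and $\hat g\in\mathcal G_{k,L}$ with*

$$
E\big(Y-\hat g(\hat WX)\big)^2\le\inf_{W\in\mathcal W_k,\ g\in\mathcal G_{k,L}}E\big(Y-g(WX)\big)^2+\epsilon,
$$

*together with an estimate of the infimum that is accurate to $\epsilon$. Its cost is at most $\Lambda p^C/\alpha$, where*

$$
\Lambda=\exp\exp\exp\big((kL/\epsilon)^C\big).
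$$

*The same holds for any design satisfying Assumption 1, with $\Lambda$ replaced by a function of $(k,L,\epsilon,\kappa,P)$.*

### 2.5 Practical Dimension Reduction

Now let $f$ be an unknown regression function with $|f|\le1$. Let $\hat f$ be any model fitted to $N$ observations and truncated to $[-1,1]$, and put $r=\|\hat f-f\|$. One choice is the network without a bottleneck that is trained at the first step of the search in [1]. We use the separation condition of that paper, with a Lipschitz link.

**Assumption 3.** There are $\beta\in\mathbb R^{p\times d}$ with orthonormal columns and $g\in\mathcal G_{d,L}$ such that $\|f(X)-g(\beta^TX)\|\le\delta_N$. Every function of $d-1$ linear combinations of $X$ is at distance at least $c_N>\delta_N$ from $f(X)$.

The following bound converts prediction error into subspace error. It gives an explicit form, for log-concave designs, of the sharpness condition assumed in [4].

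**Proposition 3.** *Let $X$ be isotropic and log-concave, and let $G(x)=g(\beta^Tx)$ with $\beta^T\beta=I_d$ and $g\in\mathcal G_{d,L}$. Suppose $G$ is at distance at least $c>0$ from every function of $d-1$ linear combinations. If $\dim V\le d$ and $H$ is a function of $\Pi_VX$, then*

$$
\|(I-\Pi_V)\beta\|_{op}\le CdL^5c^{-6}\,\|G-H\|.
$$

For $k=1,2,\dots$, apply Theorem 3 to the response $\hat f(X)$, with accuracy $\epsilon^2$ and failure probability $2^{-k}\alpha$. Let $(\hat W_k,\hat g_k)$ be the output, and let $\hat\delta_k$ be the square root of the estimated infimum. No further network is trained.

**Theorem 4.** *Let $X$ be isotropic and log-concave, with the sampling access of Assumption 2. Given $\hat f$, the following hold with probability at least $1-\alpha$.*

1. *For every $k$,*
$$
|\hat\delta_k-\delta_k(f)|\le r+\epsilon,\qquad \|f(X)-\hat g_k(\hat W_kX)\|\le\delta_k(f)+2r+\epsilon .
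$$

2. *Suppose Assumption 3 holds and $\delta_N+r+\epsilon\le\vartheta<c_N-r-\epsilon$. Then $\hat d=\min\{k:\hat\delta_k\le\vartheta\}$ equals $d$, and the row space $\hat V$ of $\hat W_d$ satisfies*
$$
\|\Pi_{\hat V}-\beta\beta^T\|_{op}\le\frac{CdL^5(\delta_N+r+\epsilon)}{(c_N-\delta_N)^6}.
$$

Part 1 estimates the smallest admissible $\delta_N$ in each dimension. Part 2 identifies $d$ from an additive gap between $c_N$ and $\delta_N$, where [1] requires $c_N/\delta_N\to\infty$.

## 3 Examples

### 3.1 A Design on Which Gradients Miss the Best Direction

Let $X$ have density proportional to $e^{-x_1}\mathbf 1\{x_1\ge|x_{-1}|\}$, where $x_{-1}=(x_2,\dots,x_p)$. This law is log-concave, and it becomes isotropic when each coordinate is standardized. The radius $R=|X_{-1}|$ has the Gamma law with shape $p-1$, and $X_1-R$ is an independent standard exponential variable. Put

$$
f(X)=\tanh\frac{R-p+1}{\sqrt p},\qquad Z=\frac{X_1-p}{\sqrt p}.
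$$

Then $\|f(X)-\tanh Z\|\le p^{-1/2}$, so the first coordinate alone is nearly sufficient.

However, $f$ and its Gaussian smoothings do not depend on $x_1$, so their gradients lie in $e_1^\perp$. A standardized projection onto a fixed number of directions in $e_1^\perp$ equals $R/p$ times a vector independent of $R$. Since $R/p\to1$ in $L_2$, Lipschitz functions of that projection asymptotically explain none of the variance of $f$. The matrix (2) can detect $e_1$ because it depends on the design as well as on $f$.

### 3.2 Classification

Theorem 2 does not depend on the loss function, so it also applies to binary responses.

**Corollary 1.** *Let $X$ be isotropic and log-concave, let $Y\in\{-1,1\}$, and suppose Assumption 2 holds. With probability at least $1-\alpha$, one can find a halfspace whose misclassification rate is within $\epsilon$ of that of the best halfspace, at cost $\Lambda(\epsilon)p^C/\alpha$ for some function $\Lambda$.*

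The Gaussian case is due to [12]. That paper also shows that, when the output must be a halfspace, a cost polynomial in both $p$ and $1/\epsilon$ would contradict the small set expansion hypothesis.

## 4 Conclusion

For every known log-concave design, the best bottleneck model for a function that can be evaluated is computable to any fixed accuracy in fixed polynomial time. Neither independence nor a linearity condition is needed. This supplies a global optimization guarantee for practical dimension reduction and an estimate of its approximation error.

There are three limitations. The factor $\Lambda$ is far too large for numerical use, so Theorem 3 is a statement about complexity. The design must be known well enough to be sampled as in Assumption 2. Finally, Theorem 4 starts from a fitted model, and obtaining an accurate one from random examples can itself be hard. Reducing $\Lambda$ to the single exponential achieved for Gaussian halfspaces in [12] is a natural next question.

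## 5 Appendix

### 5.1 Proof of Proposition 1

Write $h_t(\theta)=E[F\mid\Theta_t=\theta]$ and $\varphi(t)=\operatorname{Var}h_t(\Theta_t)$. Bayes' formula gives

$$
h_t(\theta)=\frac{E[F\exp(\theta^TX-t|X|^2/2)]}{E\exp(\theta^TX-t|X|^2/2)}.
$$

This function is smooth in $(t,\theta)$ for $t>0$, and $\nabla h_t(\Theta_t)=c_t$.

**Lemma 5.1.** *For $0<s<t$,*

$$
\varphi(t)-\varphi(s)=\int_s^tE|c_u|^2\,du,\qquad \varphi(t)\le Pt\operatorname{Var}F.
$$

*Proof.* Realize $\Theta_t$ as $tX+B_t$, where $B$ is a Brownian motion independent of $(X,Y)$. The bridge $(\Theta_s-(s/t)\Theta_t)_{s\le t}$ is independent of $(X,Y,\Theta_t)$. Hence $h_t(\Theta_t)=E[F\mid\Theta_s,\ s\le t]$ is a square integrable martingale. By Itô's formula its quadratic variation has derivative $|c_t|^2$, which proves the identity.

Poincaré constants are subadditive under independent sums, so the constant of $\Theta_t$ is at most $t+Pt^2$. Therefore $\varphi\le(t+Pt^2)\varphi'$ almost everywhere. It follows that $\varphi(t)(1+Pt)/t$ is nondecreasing. Its limit at infinity is at most $P\operatorname{Var}F$, which gives the inequality. $\square$

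Now we prove Proposition 1. By the lemma,

$$
\operatorname{tr}M_F=\frac{\varphi(2\tau)-\varphi(\tau)}{\tau}\le\frac{\|F\|^2}{\tau}.
$$

Fix a unit vector $v$, and choose $t\in[\tau,2\tau]$ with $\|v^Tc_t\|^2\le v^TM_Fv$. Put

$$
h=h_t(\Theta_t),\qquad Z=v^TX,\qquad \zeta=v^T\xi,\qquad \mathcal A=\sigma(X,Y,\xi-\zeta v).
$$

Let $\mathrm{He}_l$ be the monic Hermite polynomials for the standard normal law. By their addition formula,

$$
\psi:=t^{-(n-1)/2}\,\mathrm{He}_{n-1}\big(v^T\Theta_t/\sqrt t\big)=\sum_{l=0}^{n-1}\binom{n-1}{l}Z^{n-1-l}\,t^{-l/2}\,\mathrm{He}_l(\zeta).
$$

Thus $\psi$ is a function of $\Theta_t$, and $E[\psi\mid\mathcal A]=Z^{n-1}$. The first fact gives

$$
E[(F-h)Z\psi]=E[\psi\,v^Tc_t].
$$

Since $F$ and $Z$ are $\mathcal A$-measurable, the second gives

$$
E\big[(F-h)Z(\psi-Z^{n-1})\big]=-E\big[(h-E[h\mid\mathcal A])\,Z(\psi-Z^{n-1})\big].
$$

The derivative of $h$ with respect to $\zeta$ is $\sqrt t\,v^Tc_t$. The Gaussian Poincaré inequality in $\zeta$ therefore yields

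$$
\|h-E[h\mid\mathcal A]\|\le\sqrt t\,\|v^Tc_t\|.
$$

Subtracting the two identities and applying the Cauchy–Schwarz inequality,

$$
|E[(F-h)Z^n]|\le\|v^Tc_t\|\Big(\|\psi\|+\sqrt t\,\|Z(\psi-Z^{n-1})\|\Big)\le j^{Cj}\tau^{-j/2}\sqrt{v^TM_Fv}.
$$

Here we used $E|Z|^m\le2\,m!$, $\|\mathrm{He}_l(\zeta)\|^2=l!$ and $\tau\le t\le1$. Finally,

$$
\operatorname{Cov}(F,Z^n)=E[(F-h)Z^n]+\operatorname{Cov}(h,Z^n).
$$

By Lemma 5.1, the last term is at most $\sqrt{2P\tau}\,\|F\|\,\|Z^n\|$ in absolute value. This proves (3). $\square$

### 5.2 Proof of Proposition 2

Fix a unit vector $u$, and let $D(z)=Ee^{izu^TU}-Ee^{izu^TU'}$. This function is analytic and bounded by 22 on the strip $|\operatorname{Im}z|<1$. The map $z(w)=(4/\pi)\operatorname{artanh}w$ sends the unit disc onto this strip. Hence

$$
D(z(w))=\sum_na_nw^n,\qquad |a_n|\le22.
$$

Let $D_j$ be the Taylor polynomial of $D$ of degree $j$. Since $z(0)=0$, the functions $D_j(z(w))$ and $D(z(w))$ have the same coefficients up to order $j$. On $|w|=1/2$ we have $|z(w)|<1$, and so $|D_j(z(w))|\le e\,4^{-j}$. Cauchy's estimate gives $|a_n|\le2^ne\,4^{-j}$ for $n\le j$.

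For real $z$ with $|z|\le\rho$, we have $|w|\le\tanh(\pi\rho/4)\le1-e^{-2\rho}$. Consequently, if $\rho\ge C$ and $j\ge e^{4\rho}$,

$$
|D(z)|\le2^{j+1}e\,4^{-j}+22e^{2\rho}\exp(-je^{-2\rho})\le e^{-\rho}. \tag{5}
$$

Add independent $N(0,\sigma^2I_q)$ noise to $U$ and $U'$, with $\sigma=\epsilon/(8\sqrt q)$. This changes $d_{BL}$ by at most $\epsilon/4$. Each smoothed vector has second moment at most $23q$, so it has mass at most $\epsilon/8$ outside the ball of radius $R=(184q/\epsilon)^{1/2}$.

By Fourier inversion, (5) and the Gaussian tail bound, the two smoothed densities differ everywhere by at most

$$
\sigma^{-q}\big(e^{-\rho}+2^{1+q/2}e^{-\sigma^2\rho^2/4}\big).
$$

For $\rho=(q/\epsilon)^C$, this quantity times $(2R)^q$ is at most $\epsilon/2$. The three errors sum to at most $\epsilon$. $\square$

### 5.3 Proof of Theorem 1

Scaling back in Step 1 multiplies $d_{BL}$ by at most $\kappa$, so we may assume $\kappa=1$. Write $\Pi_i=\Pi_{V_i}$, $m_i=\dim V_i$ and $M_i=M(V_i)$. We work on the event, of probability at least $1-\alpha$, that every estimate $\hat M_i$ has the stated accuracy.

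*Dimension and cost.* At level $i$, $|\Phi|^2=(1+Y^2+|\Pi_iX|^2)^j$. The power mean inequality and Assumption 1 give

$$
E|\Phi|^{2s}\le j^{Cj}(m_i+2)^{js},\qquad s=1,4. \tag{6}
$$

Every unit vector $v$ in the span of the selected eigenvectors has $v^TM_iv>\lambda$. There are therefore at most $\operatorname{tr}M_i/\lambda$ such eigenvectors. By Proposition 1 and (6),

$$
m_{i+1}\le m_i+j^{Cj}(m_i+2)^j\tau^{-j-2}.
$$

Hence $\log(m_{i+1}+2)\le j\log(m_i+2)+Cj^3\log P$. It follows that

$$
\log(m_T+2)\le Cj^{T+3}\log P\le K\log P.
$$

Each pair $(X_l,Y_l)$ in (4) has the law of $(X,Y)$. By Hölder's inequality and (6), the expected squared Frobenius norm of (4) is at most $j^{Cj}(m_i+2)^{2j}p^2$. By Chebyshev's inequality it is enough to average

$$
\frac{T\,j^{Cj}(m_i+2)^{2j}p^2}{\lambda^2\alpha}
$$

copies. After enlarging the constant in $K$, this gives the stated cost. We halt the algorithm if the dimension bound is ever violated.

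*Covariance bound.* Let $w\in V_i$ and $s^2+|w|^2\le1$, and put $S=sY+w^TX$. For $0\le n\le j$, the variable $F=S^n$ is the inner product of $\Phi$ with the tensor

$$
(0,s,w)^{\otimes n}\otimes(1,0,0)^{\otimes(j-n)},
$$

whose norm is at most one. Since $c_t$ is linear in $F$, the Cauchy–Schwarz inequality gives $M_F\preceq M_i$. Also $Ee^{|S|}\le2e$, so $\|F\|\le j^{Cj}$.

If $v\perp V_{i+1}$ is a unit vector, then $v^TM_iv\le3\lambda$. Proposition 1 now gives, for $n\le j$ and $1\le l\le j$,

$$
\big|\operatorname{Cov}\big(S^n,(v^TX)^l\big)\big|\le j^{Cj}\big(\sqrt{P\tau}+\sqrt{3\tau}\big)\le8^{-j}, \tag{7}
$$

provided $C_2$ is large. By homogeneity, (7) also holds for $v\perp V_{i+1}$ with $|v|\le1$.

*Sufficiency.* Fix $W\in\mathcal W_k$. The projections $\Pi_{i+1}-\Pi_i$ are mutually orthogonal, and $\|W\|_F^2\le k$. So some $i<T$ satisfies $\|W(\Pi_{i+1}-\Pi_i)\|_F^2\le k/T$. Decompose $WX=a+a'+b$, where

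$$
a=W\Pi_iX,\qquad a'=W(\Pi_{i+1}-\Pi_i)X,\qquad b=W(I-\Pi_{i+1})X.
$$

Since $E(v^TX)^2\le2$ for unit $v$, we have $E|a'|^2\le2k/T\le\epsilon^2/4$. Dropping $a'$ therefore costs at most $\epsilon/2$ in $d_{BL}$.

Let $\tilde b$ be a copy of $b$ independent of $(X,Y)$, and put $U=(Y,a+b)$ and $U'=(Y,a+\tilde b)$. For a unit vector $(s,u)\in\mathbb R\times\mathbb R^k$, set

$$
S=sY+u^Ta,\qquad Z=u^Tb,\qquad \tilde Z=u^T\tilde b.
$$

Then $S$ and $Z$ have the form required in (7), with $w=\Pi_iW^Tu$ and $v=(I-\Pi_{i+1})W^Tu$. Thus, for $n\le j$,

$$
\big|E(S+Z)^n-E(S+\tilde Z)^n\big|\le\sum_{l=1}^n\binom nl\big|\operatorname{Cov}(S^{n-l},Z^l)\big|\le4^{-j}.
$$

Moreover, $Ee^{|S+Z|}\le2e$ and $Ee^{|S+\tilde Z|}\le4e<11$. For large $C_1$, Proposition 2 with $q=k+1$ gives $d_{BL}(U,U')\le\epsilon/2$. The definition of sufficiency is satisfied with $W'=W\Pi_i$ and the noise $\tilde b$. $\square$

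### 5.4 Proof of Theorem 2

We first note that sufficiency composes. Suppose $V$ is $(k,\epsilon)$-sufficient for $(X,Y)$, and $V'\subset V$ is $(k,\epsilon')$-sufficient for $(\Pi_VX,Y)$. Adding the same independent noise to two random vectors does not increase $d_{BL}$. Hence $V'$ is $(k,\epsilon+\epsilon')$-sufficient for $(X,Y)$.

Algorithm 1 can be run on the pair $(\Pi_VX,Y)$. It only needs draws of this pair given $t\Pi_VX+\sqrt t\,\Pi_V\xi$, and Assumption 2 provides them.

For $i\ge1$, put

$$
\epsilon_i=2^{-i}\epsilon,\qquad K_i=\exp\big((k/\epsilon_i)^{C_3}\big),\qquad n_i=\exp(K_i^2).
$$

Choose $C_3$ large enough that $K_i$ is a valid exponent in Theorem 1 at accuracy $\epsilon_i$, for the absolute value of $\kappa$ that applies here.

Suppose the current subspace has dimension at most $n_{i+1}$. By [18], the projected design has Poincaré constant at most $P_i=CK_{i+1}^2$. We have $\log K_{i+1}=2^{C_3}\log K_i$ and $\log K_i\ge4^{C_3}$. So, for large $C_3$,

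$$
\log P_i\le C+(\log K_i)^2\le K_i,
$$

and hence $P_i^{K_i}\le n_i$. One run of Algorithm 1, with accuracy $\epsilon_i$ and failure probability $2^{-i}\alpha$, therefore reduces the dimension to at most $n_i$. Its cost is at most $Cp^C2^in_i/\alpha$.

If $p\le n_1$, return $\mathbb R^p$. Otherwise choose $i_0$ with $n_{i_0}<p\le n_{i_0+1}$, and run the rounds $i_0,i_0-1,\dots,1$. In each round $2^i\le n_i<p$, so the total cost is at most $Cp^C/\alpha$. The errors sum to at most $\epsilon$ and the failure probabilities to at most $\alpha$. The final dimension is at most $n_1$. $\square$

### 5.5 Proof of Theorem 3

Use Theorem 2, with failure probability $\alpha/2$, to obtain a $(k,\epsilon/(24L))$-sufficient subspace $V$ of dimension $m$.

For $g\in\mathcal G_{k,L}$, the loss $\ell_g(y,z)=(y-g(z))^2$ is bounded by 4 and is $6L$-Lipschitz on $[-1,1]\times\mathbb R^k$. So for every $W$ there are $W'$ with rows in $V$ and independent noise $b$ such that

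$$
E\ell_g(Y,W'X+b)\le E\ell_g(Y,WX)+\epsilon/4.
$$

By independence, the same inequality holds with $b$ replaced by some constant $b_0$. Since $g(\cdot+b_0)\in\mathcal G_{k,L}$, restricting the rows to $V$ increases the infimum by at most $\epsilon/4$.

We discretize the restricted problem. Let $\gamma=\epsilon/C$.

- Take a net of radius $\gamma/L$, in Frobenius norm, of the matrices in $\mathcal W_k$ with rows in $V$. It has at most $(CkL/\epsilon)^{Ckm}$ elements.
- Take a net $\{z_l\}$ of radius $\gamma/L$ of the ball of radius $(k/\gamma)^{1/2}$ in $\mathbb R^k$. As links, use the functions $\min_l(a_l+L|z-z_l|)$ truncated to $[-1,1]$, where each $a_l$ ranges over a $\gamma$-grid of $[-1,1]$.

These links belong to $\mathcal G_{k,L}$, and they approximate every member of that class within $3\gamma$ on the ball. The vector $W'X$ leaves the ball with probability at most $\gamma$. Hence some pair on the resulting list has risk within $\epsilon/2$ of the unrestricted infimum.

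The length of the list is at most triply exponential in $(kL/\epsilon)^C$. By Hoeffding's inequality and a union bound, we can estimate all the risks on it within $\epsilon/4$, with probability at least $1-\alpha/2$ and at the stated cost. The empirical minimizer and its empirical risk have the required properties.

Under Assumption 1, use Theorem 1 in place of Theorem 2, and adjust the nets by factors depending on $\kappa$. $\square$

### 5.6 Proof of Proposition 3

Let $\mathcal S$ be the column space of $\beta$, and suppose $\theta=\|(I-\Pi_V)\beta\|_{op}>0$. A leading singular vector gives a unit vector $z\in\mathcal S+V$ with $z\perp V$ and $\Pi_{\mathcal S}z=\theta u$, where $|u|=1$. We work in $\mathcal S+V$, which has dimension $n\le2d$. Let $\nu$ be the density of the projected design. Note that $c\le\|G\|\le1$.

An isotropic log-concave density on $\mathbb R^n$ satisfies $\nu(y)\ge e^{-Cn}\sup\nu$ for $|y|\le1/9$ [19, Theorem 5.14]. For $a=9s<1$ and $y\in\{0,z/9\}$, log-concavity gives

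$$
\nu((1-a)x+ay)\ge e^{-Cna}\nu(x).
$$

Therefore $\nu_s(x)=\min\{\nu(x),\nu(x+sz)\}$ has integral at least $e^{-Cna}(1-a)^n\ge1-Cns$.

Put $D=\|G-H\|$. Since $H(x+sz)=H(x)$,

$$
\int|G(x+sz)-G(x)|^2\,\nu_s(x)\,dx\le4D^2.
$$

On the remaining mass we use $|G(x+sz)-G(x)|\le Ls\theta$. Define $\tilde G(x)=\int_0^1G(x+ys\theta u)\,dy$. This is a function of $\Pi_{\mathcal S}x$, and

$$
|\tilde G-G|\le Ls,\qquad \partial_u\tilde G(x)=\frac{G(x+sz)-G(x)}{s\theta}.
$$

Consequently,

$$
|\partial_u\tilde G|\le L,\qquad \|\partial_u\tilde G\|\le\frac{2D}{s\theta}+CL\sqrt{ns}.
$$

Condition on the projection of $X$ onto $\mathcal S\cap u^\perp$, which has dimension $d-1$. The conditional law of $u^TX$ is log-concave. Its variance $\sigma^2$ satisfies $E\sigma^4\le E(u^TX)^4\le C$, and its Poincaré constant is at most $12\sigma^2$ [20]. So, whenever $Ls\le c$,

$$
(c-Ls)^2\le12E\big[\sigma^2(\partial_u\tilde G)^2\big]\le CL\|\partial_u\tilde G\|\le\frac{CLD}{s\theta}+CL^2\sqrt{ns}.
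$$

Take $s=c^4/(C'dL^4)$ with $C'$ large. Then $Ls\le c/2$, and the last term is at most $c^2/8$. Thus $\theta\le CLD/(sc^2)$, which is the claim. $\square$

### 5.7 Proof of Theorem 4

We work on the event that all applications of Theorem 3 succeed. The triangle inequality gives $|\delta_k(\hat f)-\delta_k(f)|\le r$. Theorem 3 gives

$$
|\hat\delta_k-\delta_k(\hat f)|\le\epsilon,\qquad \|\hat f(X)-\hat g_k(\hat W_kX)\|\le\delta_k(\hat f)+\epsilon.
$$

Part 1 follows.

Under Assumption 3, $\hat\delta_d\le\delta_N+r+\epsilon\le\vartheta$. For $k<d$, we have $\hat\delta_k\ge c_N-r-\epsilon>\vartheta$. Hence $\hat d=d$.

Let $H=\hat g_d(\hat W_dX)$. Since $\|f-H\|\le\delta_N+2r+\epsilon<c_N$, the matrix $\hat W_d$ has rank $d$. Apply Proposition 3 with $c=c_N-\delta_N$ and $\|G-H\|\le2\delta_N+2r+\epsilon$. For subspaces of equal dimension,

$$
\|\Pi_{\hat V}-\beta\beta^T\|_{op}=\|(I-\Pi_{\hat V})\beta\|_{op}.
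$$

This proves Part 2. $\square$

### 5.8 Proof of Corollary 1

Let $\sigma=\epsilon/8$, and let $\omega$ be uniform on $[-\sigma,\sigma]$. Put $\phi(z)=E\operatorname{sign}(z+\omega)$, and consider the loss $(1-y\phi(z+b))/2$. It is bounded by one and is $C/\sigma$-Lipschitz.

For a unit vector $w$, the density of $w^TX$ is at most one [19]. So the expected loss of $(w,b)$ is within $2\sigma$ of the misclassification rate of the corresponding halfspace.

Compute a $(1,\epsilon^2/C)$-sufficient subspace $V$ by Theorem 2. As in the proof of Theorem 3, some $w'\in V$ and some intercept have expected loss at most $\epsilon/2$ above the optimal misclassification rate. This expected loss is an average of misclassification rates of halfspaces with normal $w'$, so one of those halfspaces is at least as good.

Finally, minimize the empirical error over halfspaces with normal in $V$. By the Vapnik–Chervonenkis bound and exhaustive search, this loses at most another $\epsilon/2$. After projecting the data, the search takes place in a dimension that depends only on $\epsilon$. $\square$
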